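# The Bartels–Stewart algorithm is not forward stable: its worst-case error is exponential in the condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the forward error of the Bartels–Stewart algorithm for $AX+XB=C$ can be in terms of the true condition number $\Psi$, which measures sensitivity to normwise perturbations of the three data matrices. We prove that the condition number of the Sylvester operator is at most $\Psi e^{3\Psi}$ in every dimension, and that this exponential growth occurs. The algorithm attains it. Among equations whose order and condition number are at most $K$, the worst relative error is $e^{\Theta(K)}u$ for large $K$, provided that the unit roundoff $u=2^{-t}$ has $t$ above a constant multiple of $K$. For every large $t$, we also give an explicit stable Lyapunov equation, with order and condition number $O(t^2)$, on which the relative error is at least $1/3$. Mixed-precision refinement fails on a closely related equation when its residuals are evaluated from left to right in working precision. Finally, we show that the algorithm may need twice as many bits as are needed to determine the solution, and that twice as many suffice up to a term logarithmic in the order.

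**Keywords.** Sylvester equation, Lyapunov equation, forward stability, condition number, iterative refinement, mixed precision

**MSC codes.** 65F45, 65G50, 65F35, 15A24

## 1 Introduction

Given $A\in\mathbb C^{m\times m}$, $B\in\mathbb C^{n\times n}$, and $C\in\mathbb C^{m\times n}$, the Sylvester equation asks for a matrix $X$ such that

$$AX+XB=C. \tag{1.1}$$

The choice $B=A^*$ gives the Lyapunov equation. Both are basic tools in control, model reduction, and the computation of matrix functions [14]. For dense coefficients the standard solver is the algorithm of Bartels and Stewart [1], which reduces $A$ and $B$ to Schur form and then uses substitution.

This algorithm also sets the standard of accuracy for newer methods. Dmytryshyn, Fasi, Higham, and Liu [5] combine low-precision Schur decompositions with iterative refinement, and they give conditions under which the residual reaches the level of the working precision. Benner and Liu [3] obtain residual bounds for low-rank Lyapunov equations. As noted in [5], a small residual leaves the forward error largely undetermined.

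The reason was identified by Higham [10]. A relative residual of order $u$ gives a forward error of order $u\Phi$, where $\Phi$ is the condition number of the Sylvester operator. The sensitivity of $X$ to its data is measured by a different number $\Psi$, which can be arbitrarily smaller. Higham also showed that the backward error can greatly exceed the residual. Ghavimi and Laub [7] extended this analysis to Riccati equations, and Fasi and Hashemi [6] studied the conditioning of the matrix $X$, which enters the backward error bounds. These results do not say whether the algorithm is forward stable, that is, whether its error is at most a modest multiple of $u\Psi$. We know of no earlier bound on $\Phi$ in terms of $\Psi$ alone.

We show that the algorithm is not forward stable, and we find the size of the failure. With $\Psi$ and $\Phi$ as defined in (2.1), and $u=2^{-t}$, the results are as follows.

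1. Every nonsingular equation with $C\ne0$ satisfies $\Phi\le\Psi\min\{e^{3\Psi},\,r\Psi^r\}$, where $r$ is the rank of $X$. Both growth rates occur (Theorems 3.1 and 3.2).
2. Substitution attains these rates when $t$ is large enough. Its error can be $e^{\Theta(\Psi)}u$ with order $O(\Psi)$, and it can be a constant times $\Psi^{m-1}u$ in fixed order $2m$ (Theorem 4.1). Forward stability thus fails already in order 6.
3. For large $t$, the relative error is at least $1/3$ on an explicit Lyapunov equation of order $O(t^2)$ with $\Psi=O(t^2)$ (Theorem 4.2). Hence no error bound that is polynomial in the order and in $\Psi$, times a positive power of $u$, can hold. The algorithms of [5] also fail, for a natural order of evaluation of the residual (Theorem 4.3).
4. If no relative perturbation of size $\delta$ makes the equation singular, then $2\log_2(1/\delta)+O(\log(m+n))$ bits give a fixed number of correct digits. The factor 2 is optimal (Theorem 5.1).

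The lower bounds hold in actual binary arithmetic with rounding to nearest. They are worst-case constructions and make no claim about typical data.

Section 2 fixes the definitions. Section 3 compares the two condition numbers, and Section 4 turns the gap between them into rounding errors. Section 5 determines how much precision is enough, and Section 6 concludes.

## 2 Background

We write $\|\cdot\|$ for the spectral norm and for the norm it induces on linear maps of matrices. We often use the fact that the spectral norm is at most the geometric mean of the largest absolute row sum and the largest absolute column sum. The matrix $L$ is the lower shift, $Le_j=e_{j+1}$, and $\oplus$ denotes a block diagonal sum. Constants implicit in $O$ and $\Theta$ are absolute.

### 2.1 Conditioning

Assume that $\mathcal S(Y)=AY+YB$ is nonsingular and that $C\neq0$. Put $\nu=\max(\|A\|,\|B\|)$ and

$$\Phi=\nu\|\mathcal S^{-1}\|,\qquad
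\Psi=\max_{\substack{\|E\|,\|F\|\le\nu\\ \|G\|\le\|C\|}}\frac{\|\mathcal S^{-1}(G-EX-XF)\|}{\|X\|}. \tag{2.1}$$

Then $1\le\Psi\le4\Phi$. These are the spectral norm versions of the quantities in [10], with a common tolerance for $A$ and $B$. They differ from the Frobenius norm versions by factors polynomial in $m$ and $n$. In all our examples $\|A\|$ and $\|B\|$ are comparable.

To go beyond first order, consider complex perturbations $E,F,G$ of $A,B,C$ with $\|E\|,\|F\|\le\epsilon\nu$ and $\|G\|\le\epsilon\|C\|$. Denote the perturbed operator and solution by $\widetilde{\mathcal S}$ and $\widetilde X$. Let $\omega(\epsilon)$ be the supremum of $\|\widetilde X-X\|/\|X\|$, with $\omega(\epsilon)=\infty$ if some $\widetilde{\mathcal S}$ is singular.

If $Y=\mathcal S^{-1}(G-EX-XF)$, then $\widetilde X-X=Y-\widetilde{\mathcal S}^{-1}(EY+YF)$. Therefore

$$\omega(\epsilon)\le\epsilon\Psi\bigl(1+2\epsilon\nu\sup\|\widetilde{\mathcal S}^{-1}\|\bigr). \tag{2.2}$$

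In particular, $\omega(\epsilon)\le2\epsilon\Psi$ when $\epsilon\Phi\le1/4$.

For larger $\epsilon$ we use the distance to singularity, which was studied by Varah [15] and Demmel [4], and a standard contour estimate [2, Appendix]. Suppose that $\omega(\delta)<\infty$ with $0<\delta\le1$, and scale so that $\nu=1$. The set $\Omega=\{z:\sigma_{\min}(zI-A)\le\delta\}$ lies in the disk $|z|\le2$, and $\sigma_{\min}(zI+B)>\delta$ on $\Omega$. If $\|E\|,\|F\|\le\delta/2$, Rosenblum's formula [12] gives

$$\widetilde{\mathcal S}^{-1}(R)=\frac1{2\pi i}\oint_{\partial\Omega}(zI-A-E)^{-1}R\,(zI+B+F)^{-1}\,dz,$$

and both resolvents have norm at most $2/\delta$ on the contour. The contour lies on the algebraic curve $\det((zI-A)^*(zI-A)-\delta^2I)=0$, which meets every line in at most $2m$ points. By Crofton's formula its length is at most $4\pi m$. Together with (2.2), this proves the following.

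**Lemma 2.1.** *Let $\omega(\delta)<\infty$ with $0<\delta\le1$, and let $\epsilon\le\delta/2$. Every perturbation of relative size $\epsilon$ satisfies $\nu\|\widetilde{\mathcal S}^{-1}\|\le8m\delta^{-2}$, and*
$$\omega(\epsilon)\le\epsilon\Psi(1+16m\epsilon\delta^{-2}).$$

### 2.2 Numerical algorithms

We use binary floating-point arithmetic with $t$ significant bits, rounding to nearest, and no overflow or underflow. The unit roundoff is $u=2^{-t}$, and hats denote computed quantities.

We call (1.1) *triangular* if $A$ is lower triangular and $B$ is upper triangular. Reversing the order of the rows of $X$ gives the usual form with two upper triangular coefficients. As in the QR algorithm, we take the Schur reduction to leave such input unchanged. The Bartels–Stewart algorithm then consists of the recurrence

$$x_{ij}=\Bigl(c_{ij}-\sum_{k<i}a_{ik}x_{kj}-\sum_{k<j}x_{ik}b_{kj}\Bigr)\Big/(a_{ii}+b_{jj}). \tag{2.3}$$

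A *substitution method* evaluates (2.3) in floating-point arithmetic. Each numerator may be summed in any order that does not depend on $C$, with or without fused multiply-add. Since $c_{ij}$ occurs only in the formula for $x_{ij}$, every such method has the following property.

> **(S)** The entries of $\widehat X$ are floating-point numbers. If changing only $c_{ij}$ leaves $\widehat x_{ij}$ unchanged, then it leaves all of $\widehat X$ unchanged.

Property (S) also holds if the numerators are accumulated exactly.

The Bartels–Stewart algorithm is known to satisfy [11, sect. 16.1]

$$\|C-\mathcal S(\widehat X)\|\le f(m,n)\,u\,\nu\|\widehat X\| \tag{2.4}$$

for a polynomial $f$. It follows that $\|\widehat X-X\|\le f(m,n)\,u\,\Phi\|\widehat X\|$.

## 3 Comparison of the two condition numbers

### 3.1 Upper bounds

Scale the equation so that $\nu=\|C\|=1$, which changes neither $\Phi$ nor $\Psi$. Taking $E=F=0$ in (2.1) gives $\Phi\le\Psi\|X\|$, so it is enough to bound $\|X\|$. We do this by exhibiting small perturbations of the data that move $X$ a long way.

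Define

$$P=(I+XX^*)^{1/2},\qquad Q=(I+X^*X)^{1/2},\qquad Y=(\log P)X=X\log Q.$$

Then $\|Y\|\ge\|X\|\log\|X\|$. Put $M=AX=C-XB$. The first expression gives $\|MQ^{-1}\|\le1$. The second gives $\|P^{-1}M\|\le\sqrt2$, because $P^{-1}[\,I\ \ X\,]$ has orthonormal rows.

Let $Z=P^{-1/2}MQ^{-1/2}$. The matrix $Z^*Z$ is similar to $(MQ^{-1})^*(P^{-1}M)$, so $\|Z\|\le2^{1/4}$. Now set

$$K=\int_0^\infty(P+sI)^{-1}M(Q+sI)^{-1}\,ds.$$

In eigenvector bases of $P$ and $Q$, one sees entry by entry that

$$PK-KQ=(\log P)M-M\log Q.$$

Since $\int_0^\infty P(P+sI)^{-2}ds=I$, and likewise for $Q$, the Cauchy–Schwarz inequality gives, for unit vectors $x$ and $y$,

$$|x^*Ky|\le\|Z\|\int_0^\infty\|P^{1/2}(P+sI)^{-1}x\|\,\|Q^{1/2}(Q+sI)^{-1}y\|\,ds\le\|Z\|.$$

This is a form of the inequality between geometric and logarithmic operator means [9]. We obtain

$$\mathcal S(Y)=M\log Q+(\log P)(C-M)=PH+KQ,\qquad H=P^{-1}(\log P)C-K,$$

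where $\|K\|\le2^{1/4}$ and $\|H\|\le e^{-1}+2^{1/4}$. Substituting $P=P^{-1}+XX^*P^{-1}$ and $Q=Q^{-1}+Q^{-1}X^*X$ yields

$$\mathcal S(Y)=(P^{-1}H+KQ^{-1})+(KQ^{-1}X^*)X+X(X^*P^{-1}H).$$

Each matrix in parentheses has norm at most $e^{-1}+2^{5/4}<3$. By (2.1), $\|Y\|\le3\Psi\|X\|$, and therefore $\|X\|\le e^{3\Psi}$.

A second choice of $Y$ is better when the rank $r$ of $X$ is small. Let $\sigma_1\ge\dots\ge\sigma_r>\sigma_{r+1}=0$ be the singular values of $X$. For $k\le r$, let $X_k$ be its singular value decomposition truncated to rank $k$, with pseudoinverse $X_k^+$. Put $\Pi=X_k^+X$ and

$$E=\bigl(C-(X-X_k)B\bigr)X_k^+,\qquad F=X_k^+\bigl(C(I-\Pi)-A(X-X_k)\bigr).$$

Using (1.1), we find $EX=AX_k+X_kB\Pi$ and $XF=X_kB(I-\Pi)$. Hence $\mathcal S(X_k)=EX+XF$.

Both $E$ and $F$ have norm at most $(1+\sigma_{k+1})/\sigma_k$, and $\|X_k\|=\|X\|$. So (2.1) gives $\sigma_k\le\Psi(1+\sigma_{k+1})$, and by iteration $\|X\|\le\Psi+\dots+\Psi^r\le r\Psi^r$. We have proved both bounds in the next theorem.

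**Theorem 3.1.** *For every nonsingular Sylvester equation with $C\ne0$ and $r=\operatorname{rank}X$,*
$$\Phi\le\Psi\min\{e^{3\Psi},\,r\Psi^r\}.$$
*Consequently, any $\widehat X$ that satisfies (2.4) obeys*
$$\|\widehat X-X\|\le f(m,n)\,u\,\Psi\min\{e^{3\Psi},\,r\Psi^r\}\,\|\widehat X\|.$$

### 3.2 A tridiagonal equation that attains the bounds

For $m\ge2$ and $0<\beta\le1/2$, define the $m\times m$ matrices

$$A_0=\beta e_1e_1^T+L+\beta^2L^T,\qquad
X_0=\operatorname{diag}\bigl((-\beta^2)^{m-j}\bigr)_{j=1}^m,\qquad
C_0=2\beta(-\beta^2)^{m-1}e_1e_1^T. \tag{3.1}$$

Direct multiplication gives $A_0X_0+X_0A_0^T=C_0$. Tridiagonal Lyapunov equations with diagonal solutions are familiar from the Schwarz form [13]; here we need their sensitivity. Write $\mathcal S_0$ for the operator and put $\kappa=\beta^{1-2m}$. Then $\|X_0\|=1$, $\|C_0\|=2/\kappa$, and $1\le\|A_0\|\le3/2$.

Let $q_0=1$, $q_1=z-\beta$, and $q_{j+1}=zq_j-\beta^2q_{j-1}$, so that $q_m$ is the characteristic polynomial of $A_0$. Put $w_j=q_j(x)q_{j-1}(y)+q_{j-1}(x)q_j(y)$. The product $(x+y)q_j(x)q_j(y)$ equals $w_1+2\beta$ for $j=0$ and $w_{j+1}+\beta^2w_j$ for $j\ge1$. Telescoping gives the Christoffel–Darboux type identity

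$$(x+y)\sum_{j=0}^{m-1}(-\beta^2)^{-j}q_j(x)q_j(y)=2\beta+(-\beta^2)^{1-m}w_m.$$

Replace $x$ by left multiplication by $A_0$, and $y$ by right multiplication by $A_0^T$. Then $w_m$ vanishes, so $\mathcal S_0$ is nonsingular and

$$\mathcal S_0^{-1}(R)=\frac1{2\beta}\sum_{j=0}^{m-1}(-\beta^2)^{-j}Q_jRQ_j^T,\qquad Q_j=q_j(A_0). \tag{3.2}$$

We next locate the nonzero entries of $Q_j$. With $D=\operatorname{diag}(\beta^{-i})$ and $H=e_1e_1^T+L+L^T$, we have $A_0=\beta DHD^{-1}$. Hence $Q_j=\beta^jDH_jD^{-1}$, where $H_0=I$, $H_1=H-I$, and $H_{j+1}=HH_j-H_{j-1}$.

Extend a vector $v$ to all integer indices by the reflections $v_{1-i}=v_i$ and $v_{m+1+i}=-v_{m+1-i}$. If $\tau$ is the shift of sequences, then $H$ acts as $\tau+\tau^{-1}$. By induction, $H_j$ acts as $\sum_{|l|\le j}(-1)^{j-l}\tau^l$. For $j<m$, only the points $k$, $1-k$, and $2m+2-k$ contribute to column $k$, and so

$$(H_j)_{ik}=(-1)^{i+j+k}\bigl(\mathbf 1_{|i-k|\le j}-\mathbf 1_{i+k\le j+1}-\mathbf 1_{i+k\ge2m+2-j}\bigr).$$

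The last two conditions exclude each other, and each implies the first. Thus $|(H_j)_{ik}|\le1$, and the entry vanishes unless $i-k\le j$ and $i+k\le2m+1-j$. On this support,

$$|(Q_j)_{ik}|\le\beta^{\,j+k-i},\qquad |(Q_jX_0)_{ik}|\le\beta^{2j-1}\beta^{\,2m+1-j-i-k}.$$

The exponents $j+k-i$ and $2m+1-j-i-k$ are nonnegative there. Summing geometric series along rows and columns gives

$$\|Q_j\|\le2,\qquad\|Q_jX_0\|\le2\beta^{2j-1}.$$

The decay of $Q_jX_0$ cancels the growing weights in (3.2). We obtain

$$\|\mathcal S_0^{-1}(EX_0)\|\le2m\beta^{-2}\|E\|,\qquad
\|\mathcal S_0^{-1}(X_0F)\|\le2m\beta^{-2}\|F\|,\qquad
\frac\kappa2\le\|\mathcal S_0^{-1}\|\le\frac{8\kappa}3, \tag{3.3}$$

where the lower bound is $\|X_0\|/\|C_0\|$. Hence $\Psi\le6m\beta^{-2}+16/3\le7m\beta^{-2}$.

**Theorem 3.2.** *The Lyapunov equation defined by (3.1) satisfies $\Psi\le7m\beta^{-2}$ and $\Phi\ge\frac12\beta^{1-2m}$. For $\beta=1/2$ this gives*
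$$\Psi\le28m,\qquad\Phi\ge4^{m-1}.$$
*For fixed $m$ and $\beta\to0$, it gives equations with $\Psi\to\infty$ and $\Phi\ge\frac12(\Psi/7m)^{m-1/2}$.*

We will also need the spectrum of $A_0$. Since $q_m(2\beta\cos\phi)=\beta^m\cos((m+\frac12)\phi)/\cos(\phi/2)$, the eigenvalues are the real numbers $\lambda_k=2\beta\cos\frac{(2k-1)\pi}{2m+1}$, $k=1,\dots,m$. The cosine of an integer multiple of $\pi/(2m+1)$ has modulus at least $1/(2m+1)$. Therefore

$$|\lambda_k+\lambda_l|=4\beta\Bigl|\cos\tfrac{(k+l-1)\pi}{2m+1}\cos\tfrac{(k-l)\pi}{2m+1}\Bigr|\ge\frac{\beta}{2m^2}. \tag{3.4}$$

## 4 Lower bounds on the forward error

A large $\Phi$ does not by itself make substitution inaccurate, because the large entries of the solution may lie far from the positions where errors are amplified. We therefore take two copies of an equation and apply a well-conditioned change of basis. It places a large entry of the first copy at a sensitive position of the second.

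### 4.1 Exponential growth of the error

Keep the notation of Section 3.2, and assume that $u\le c_0\kappa^{-3}$ for a sufficiently small absolute constant $c_0$. Note that $\kappa\ge4m$.

**Construction.** Choose a real orthogonal $U$ such that $T=U^TA_0U$ is lower triangular. Put $X_1=U^TX_0U$, $C_1=U^TC_0U$, and $\mathcal T(Y)=TY+YT^T$.

The matrix $C_1$ has rank one, so the moduli of its entries sum to at most $m\|C_1\|=2m/\kappa$. Since $\|\mathcal T^{-1}(C_1)\|=1$, some pair $(i,j)$ satisfies

$$\|\mathcal T^{-1}(e_ie_j^T)\|\ge\kappa/(2m).$$

The unit vector $v=U^Te_m$ has $v^TX_1v=1$ and $v^TC_1v=0$. Define

$$V=\begin{bmatrix}I&0\\e_iv^T&I\end{bmatrix},\qquad W=\begin{bmatrix}I&ve_j^T\\0&I\end{bmatrix},$$

and consider the triangular equation of order $2m$ given by

$$\bar A=V(T\oplus T)V^{-1},\quad \bar B=W^{-1}(T^T\oplus T^T)W,\quad \bar C=V(C_1\oplus0)W,\quad \bar X=V(X_1\oplus0)W.$$

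At position $(m+i,m+j)$, the matrix $\bar X$ has the entry 1 and $\bar C$ has the entry 0. Let $Z=e_{m+i}e_{m+j}^T$.

To compute $\bar{\mathcal S}^{-1}(R)$, apply $\mathcal T^{-1}$ to the four blocks of $V^{-1}RW^{-1}$, then multiply by $V$ on the left and by $W$ on the right. In particular, $\bar{\mathcal S}^{-1}(Z)=0\oplus\mathcal T^{-1}(e_ie_j^T)$. The matrices $V^{\pm1}$ and $W^{\pm1}$ have norm at most 2, so (3.3) gives

$$\|\bar{\mathcal S}^{-1}\|=O(\kappa),\qquad
\|\bar{\mathcal S}^{-1}(E\bar X+\bar XF)\|=O(m\beta^{-2})\quad\text{for }\|E\|,\|F\|\le1. \tag{4.1}$$

Also, $\|\bar A\|$ and $\|\bar B\|$ are $\Theta(1)$, $\|\bar C\|=O(1/\kappa)$, and $1\le\|\bar X\|\le4$.

**Rounding the data.** Round $\bar A,\bar B,\bar C$ entrywise to obtain $A,B,C^{(0)}$. The coefficients move by $O(\sqrt m\,u)$, so

$$\|\mathcal S^{-1}-\bar{\mathcal S}^{-1}\|=O(\sqrt m\,u\kappa^2)=O(c_0),\qquad\|\mathcal S^{-1}(Z)\|\ge\kappa/(4m).$$

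Let $d=a_{m+i,m+i}+b_{m+j,m+j}$. By (3.4), $\beta/(4m^2)\le|d|\le3$. Let $h$ be the power of two in $(|d|u/8,\,|d|u/4]$, and let $K=\lceil\kappa\rceil$. Consider the right-hand sides

$$C^{(k)}=C^{(0)}+khZ,\qquad k=0,\dots,K,$$

all of which have floating-point entries. They satisfy $\|C^{(k)}\|=O(1/\kappa)$, and their exact solutions satisfy

$$\|X^{(k)}-\bar X\|\le\|\mathcal S^{-1}\|\,\|C^{(k)}-\mathcal S(\bar X)\|=O(\kappa^2u)=O(c_0/\kappa).$$

Combining these estimates with (4.1), we find that all $K+1$ equations have $\Psi=O(m\beta^{-2})$ and $u\Phi\le1/4$.

**Counting.** Put $\varepsilon=h\kappa/(8m)$, so that

$$\frac{\beta\kappa u}{256m^3}\le\varepsilon\le\frac{\kappa u}{20}.$$

Suppose that a method with property (S) achieves $\|\widehat X^{(k)}-X^{(k)}\|<\varepsilon$ for every $k$. By (2.3), the $(m+i,m+j)$ entry of $X^{(k)}$ is that of $X^{(0)}$ plus $kh/d$, and it is close to 1.

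The computed entries at this position therefore lie in a subinterval of $[1/2,\infty)$ of length at most $Ku/4+2\varepsilon\le0.35Ku$. Floating-point numbers in $[1/2,\infty)$ are at least $u$ apart. So two of the $K+1$ computed entries coincide, say those for $k\ne l$.

By (S), $\widehat X^{(k)}=\widehat X^{(l)}$. It follows that

$$2\varepsilon>\|X^{(k)}-X^{(l)}\|\ge h\|\mathcal S^{-1}(Z)\|\ge2\varepsilon,$$

a contradiction. Some error is therefore at least $\varepsilon$. Since $\|X^{(k)}\|\le5$, we have the following result.

**Theorem 4.1.** *There are absolute constants $c_0,c_1,c_2>0$ with the following property. Let $m\ge2$, $0<\beta\le1/2$, and $u\le c_0\beta^{6m}$. For every method with property (S), there is a real triangular equation of order $2m$, with floating-point data, such that*
$$\Psi\le c_1m\beta^{-2},\qquad u\Phi\le\tfrac14,\qquad
\frac{\|\widehat X-X\|}{\|X\|}\ge c_2\,m^{-3}\beta^{2-2m}\,u.$$

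The bound $u\Phi\le1/4$ and (2.2) give $\omega(u)\le2u\Psi$. Thus $\Psi$ describes the actual sensitivity of these equations at the level of the unit roundoff.

Take $\beta=1/2$ and combine the theorem with Theorem 3.1. For large $K$, and $t$ above a suitable constant multiple of $K$, the worst relative error over equations with order and $\Psi$ at most $K$ is $e^{\Theta(K)}u$.

For fixed $m$, the error is at least $c(m)\Psi^{m-1}u$ with $c(m)>0$. For $m=3$, its ratio to $u\Psi$ is unbounded as $\beta\to0$ with $u\le c_0\beta^{18}$.

### 4.2 Loss of all digits for a Lyapunov equation

We now give an explicit example. Let $t$ be large, let $\eta$ be the power of two in $(1/(2t),1/t]$, and put $\mu=1-\eta$. Let $N\ge2$ be the least integer such that

$$\mu^{2-2N}\ge16\sqrt N/u. \tag{4.2}$$

Then $N=\Theta(t^2)$, $\eta=\Theta(N^{-1/2})$, and $\mu^{-2N}=O(\sqrt N/u)$. With $L$ of order $N$, define the matrices of order $2N$

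$$\Lambda=(L\oplus L)+e_{N+1}e_{N-1}^T-e_{N+2}e_N^T,\qquad A=\mu I-\Lambda,\qquad C_\gamma=e_1e_1^T+\gamma e_{N+1}e_{N+1}^T.$$

We consider the equation

$$AX+XA^T=C_\gamma,\qquad\gamma\in\{0,1\}. \tag{4.3}$$

Here $-A$ is stable, $C_\gamma$ is positive semidefinite, and every entry of the data is $0$, $\pm1$, or $\mu$.

**The exact solution.** Let $J=\mu I-L$ and $V=I+e_{N+1}e_N^T$. Then $\|V^{\pm1}\|=\varphi:=(1+\sqrt5)/2$, $A=V(J\oplus J)V^{-1}$, and $VC_\gamma V^T=C_\gamma$. Hence

$$X=V(P\oplus\gamma P)V^T,\qquad p_{ij}=\binom{i+j-2}{i-1}(2\mu)^{1-i-j},$$

where $P$ is the positive semidefinite solution of $\mathcal J(P):=JP+PJ^T=e_1e_1^T$. In particular, $\|P\|\le\|X\|\le\varphi^2\|P\|$.

The inequality $\binom{2k}{k}\ge4^k/(2\sqrt k)$ and (4.2) give

$$p_{NN}\ge\frac{\mu^{1-2N}}{4\sqrt N},\qquad p_{N-1,N}=\mu p_{NN}\ge\frac4u. \tag{4.4}$$

For $N-\sqrt N\le j<N$, we have $p_{Nj}/p_{N,j+1}=2\mu j/(N+j-1)=1-O(N^{-1/2})$. So the last $\lfloor\sqrt N\rfloor$ entries of $Pe_N$ are comparable with $p_{NN}$. Since $P$ is positive semidefinite, $\|P\|\ge\|Pe_N\|^2/p_{NN}$, and therefore $\mu^{-2N}=O(\|P\|)$.

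**Conditioning.** Put $\theta=2\mu-1-1/N$ and $D=\operatorname{diag}(1,\theta,\dots,\theta^{N-1})$. If $\mathcal J(Y)=R$, then $Z=YD$ satisfies $2\mu Z-LZ-\theta ZL^T=RD$. Thus $\|Z\|\le N\|RD\|$, and

$$\|\mathcal J^{-1}(R)\|\le N\theta^{1-N}\|RD\|. \tag{4.5}$$

The same argument applies to $J\oplus J$ with weight $D\oplus D$.

By the negative binomial series, row $i$ of $PD$ sums to at most $(2\mu-\theta)^{-i}\le1$. Column $j$ sums to at most $\theta^{j-1}(2\mu-1)^{-j}\le4/3$. Hence $\|PD\|\le2/\sqrt3$.

After the change of basis $V$, apply (4.5) to the terms $G$ and $EX$ in (2.1). The term $XF$ follows by transposition. We obtain

$$\Psi\le\varphi^4\Bigl(1+\frac{4\nu}{\sqrt3}\Bigr)\frac{N\theta^{1-N}}{\|P\|}. \tag{4.6}$$

Here $\nu\le3$. Also $\mu^2-\theta=\eta^2+1/N=O(1/N)$, so $\theta^{-N}=O(\mu^{-2N})$. Therefore $\Psi=O(N)$.

For $\operatorname{Re}z\le0$, we have $\|(A-zI)^{-1}\|\le\varphi^2\sum_{k=1}^N\mu^{-k}\le\varphi^2\mu^{-N}/\eta$. Perturbations of norm at most $\eta\mu^N/3$ therefore keep the spectra of $A$ and $A^T$ in the open right half-plane. So Lemma 2.1 applies with $\delta=\eta\mu^N/12$, for which $\delta^{-2}=O(t^3/u)$. We conclude that

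$$\Psi=O(t^2),\qquad\omega(\epsilon)=O\bigl(t^2\epsilon+t^7\epsilon^2/u\bigr)\quad\text{for }\epsilon\le t^{-2}u^{1/2}. \tag{4.7}$$

**The computed solution.** Take $\gamma=1$. The recurrence is

$$2\mu x_{ij}=c_{ij}+(\Lambda X)_{ij}+(X\Lambda^T)_{ij},$$

and all products in the numerator are exact. For $i,j\le N+1$ the numerator has at most two nonzero terms, except at $(N+1,N+1)$. The order of summation is therefore irrelevant at these other positions.

For $i,j\le N$ all terms are nonnegative, so induction gives $\widehat x_{ij}\ge(1-u)^{4N}p_{ij}\ge p_{ij}/2$. Rows $N$ and $N+1$ of $\Lambda$ both equal $e_{N-1}^T$. A second induction then gives

$$\widehat x_{N+1,j}=\widehat x_{Nj},\qquad\widehat x_{j,N+1}=\widehat x_{jN},\qquad j\le N.$$

At $(N+1,N+1)$ the numerator consists of $1$, $\widehat x_{N-1,N}$, and $\widehat x_{N,N-1}$. By (4.4), the last two terms are at least $2/u$. Adding 1 to a floating-point number of that size does not change it. Hence $\widehat x_{N+1,N+1}=\widehat x_{NN}$, whatever the order of summation.

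In the leading block of order $N+1$, the last two rows are now identical, and so are the last two columns. The rest of $\widehat X$ depends on this block only through the differences of those rows and columns, because row $N+2$ of $\Lambda$ is $e_{N+1}^T-e_N^T$. By induction, all remaining entries of $\widehat X$ are exactly zero.

The trailing block of $X$ of order $N-1$ is $P$ without its first row and column. Its norm is at least $\|P\|-p_{11}$, since $P$ is positive semidefinite. As $p_{11}\le1$ and $\varphi^2<3$, we reach the following conclusion.

**Theorem 4.2.** *For all sufficiently large $t$, the Lyapunov equation (4.3) with $\gamma=1$ has order $\Theta(t^2)$, has floating-point data, and satisfies (4.7). Every substitution method returns a matrix whose last $N-1$ rows and columns vanish, and*
$$\|\widehat X-X\|\ge\tfrac13\|X\|.$$

By (4.7), every relative perturbation of the data of size $u$ moves this solution by only $O(t^7u)$. The failure is therefore not an artifact of first-order perturbation theory.

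The construction applies to binary64 arithmetic. The values $\mu=15/16$ and $N=330$ satisfy (4.2), and (4.4) and (4.6) give $\Psi<2\times10^7$. A first-order analysis thus promises about eight correct digits, while substitution returns an error of at least $1/3$.

The matrix $A$ differs from an M-matrix in the sign of one entry. For M-matrix Sylvester equations, Xue, Xu, and Li [16] give methods with high entrywise accuracy.

### 4.3 Mixed-precision iterative refinement

Write (4.3) as

$$A'X+XB'=C_\gamma,\qquad A'=-\Lambda,\qquad B'=2\mu I-\Lambda^T. \tag{4.8}$$

The operator is unchanged and now $\nu\le4$, so (4.7) still holds for both values of $\gamma$. Let the low precision have unit roundoff $u_\ell$ with $u\le u_\ell\le1/(10N)$. The data are exactly representable in this precision.

The Schur vectors are identity matrices, so both algorithms of [5] reduce to the following process. They compute $Y$ by substitution in the low precision. They then repeat three steps in working precision:

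1. Form $R=(C_\gamma-A'Y)-YB'$.
2. Solve $\mathcal S(D)=R$ by substitution.
3. Replace $Y$ by $Y+D$.

We assume that $C_\gamma-A'Y$ is rounded to working precision before $YB'$ is subtracted, as happens with two successive matrix multiply-add calls.

First take $\gamma=0$. The entries with both indices in $\{1,\dots,N-1,N+1\}$ are computed from one another only, and they form a copy of the equation for $P$. We claim that every iterate satisfies $|Y-P|\le P/2$ entrywise on this block. For the initial solve, this follows from

$$(1-u_\ell)^{4N}P\le Y\le(1+u_\ell)^{4N}P.$$

For the inductive step, note that $\mathcal J^{-1}$ preserves entrywise nonnegativity. Differentiating $P$ with respect to $2\mu$ shows that

$$\mathcal J^{-1}(P)_{ij}=\frac{i+j-1}{2\mu}\,p_{ij}\le2Np_{ij}.$$

Let $\widehat D$ be the computed correction on the block, and put $\zeta=\max|\widehat d_{ij}|/p_{ij}$. At position $(i,j)$, the residual and the substitution involve a bounded number of nonzero terms. Each is $O((1+\zeta)p_{ij})$, because $LP+PL^T\le2\mu P$. Hence

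$$\mathcal J(Y+\widehat D-P)=\Delta,\qquad|\Delta|\le O(u)(1+\zeta)P.$$

It follows that $|Y+\widehat D-P|\le O(Nu)(1+\zeta)P$. For large $t$ this forces $\zeta\le1$, and the rounded update again satisfies the claim.

By (4.4), the entries $y_{N-1,N+1}$ and $y_{N+1,N-1}$ are thus at least $2/u$ in every iterate. Now change $\gamma$ to 1. In the initial solve, the new entry of $C_\gamma$ is added to these numbers and is lost. In each residual it occurs only in the sum $1+y_{N-1,N+1}$, where it is lost again. All iterates and corrections are the same in the two runs.

The exact solutions, however, differ by $0\oplus P$, and each has norm at most $\varphi^2\|P\|$. Since $2\varphi^2<6$, this proves the next result.

**Theorem 4.3.** *Let $t$ be sufficiently large and $u\le u_\ell\le1/(10N)$. With residuals evaluated as above, either algorithm of [5] produces the same iterates for the two equations (4.8), both of which satisfy (4.7). After any number of refinement steps, the relative error exceeds $1/6$ for at least one of them.*

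This does not conflict with the residual analysis in [5], which requires the Sylvester operator itself to be well conditioned.

## 5 How much precision is sufficient

Suppose that $\omega(\delta)<\infty$ with $0<\delta\le1$. Run the Bartels–Stewart algorithm with complex Schur forms. Use precision $u_\ell$ for the decompositions and transformations, and precision $u_h\le u_\ell$ for the substitution. Below, $f_1,f_2,f_3$ are polynomials in $m$ and $n$.

We use the standard backward error bounds for the QR algorithm [8, sect. 7.5] and for matrix products [11, Chap. 3]. They show that the computed triangular equation is unitarily equivalent to a perturbation of (1.1) of relative size at most $f_1u_\ell$. The unitary matrices involved are within $f_1u_\ell$ of the computed Schur vectors. Let $\widetilde X$ be the exact solution of this perturbed equation.

If $f_1u_\ell\le\delta/2$, then Lemma 2.1 and (2.4) bound the error of the computed triangular solution $\widehat Y$ by $f_2u_h\delta^{-2}\|\widehat Y\|$. The back transformation adds at most $f_3u_\ell\|\widehat Y\|$. When these relative errors are small, $\|\widehat Y\|\le2\|\widetilde X\|$.

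For the converse, take $u_h=u_\ell=u$. The equation of Theorem 4.2 has $\omega(\delta)=O(1/t)$ for $\delta=t^{-4}u^{1/2}$, and its order is $O(t^2)$. A bound with $\delta^{-\alpha}$ in place of $\delta^{-2}$, for some $\alpha<2$, would make its error tend to zero as $t\to\infty$. The error is in fact at least $1/3$.

**Theorem 5.1.** *There is a polynomial $f=f(m,n)$ with the following property. Suppose that $\omega(\delta)<\infty$ with $0<\delta\le1$, and that $fu_\ell\le\delta$ and $fu_h\le\delta^2$. Then the computed solution satisfies*
$$\|\widehat X-\widetilde X\|\le f\,(u_\ell+u_h\delta^{-2})\,\|\widetilde X\|,$$
*where $\widetilde X$ exactly solves a perturbation of (1.1) of relative size at most $fu_\ell$. The exponent 2 cannot be reduced.*

With a single precision, this bound and Lemma 2.1 show that $2\log_2(1/\delta)+O(\log(m+n))$ bits give any fixed number of correct digits. Conversely, $t/2+O(\log t)$ bits of data determine the solution in Theorem 4.2 with an error that tends to zero, yet $t$ bits do not suffice to compute it by substitution.

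Only the substitution needs the extra precision. If $u_h\le u_\ell\delta^2$, the algorithm is stable in the mixed forward–backward sense at the level $u_\ell$. Under the hypotheses of the theorem, the choice $u_h=u_\ell^3$ always meets this condition.

## 6 Conclusions

A small residual does bound the forward error of a Sylvester equation in terms of its true condition number, but the bound is exponential, and the Bartels–Stewart algorithm attains that growth. The algorithm can lose every digit on a stable Lyapunov equation whose order and condition number are polylogarithmic in $1/u$. Refinement in working precision need not repair the loss, whereas carrying out the substitution in a sufficiently high precision does.

Several questions remain open. We have not determined the best constant in the exponent of Theorem 3.1. Theorem 4.3 covers one order of evaluation of the residual, and other orders would need a separate analysis. It would also be useful to know whether methods that compute a Cholesky factor of the solution of a Lyapunov equation are similarly unstable, and whether the phenomenon occurs in applications.
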